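\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\mean}{mean}
\DeclareMathOperator{\sign}{sign}

\title{1-bit Adam Can Diverge at Every Learning Rate:\\ The Cost of Feeding Compressed Momentum Back}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 1-bit Adam, every worker overwrites its momentum with a message that has been compressed twice. The two error-compensated compressors therefore sit inside a feedback loop. The convergence theory of the method assumes that the errors stored in this loop stay bounded. We ask whether this is true for the method's own norm-preserving sign compressor, and we show that it is not. For every sufficiently large number of workers and every rational momentum parameter sufficiently close to one, the loop can amplify its errors exponentially, with the gradients serving only to break ties. As a consequence, for every learning rate there is a smooth problem with bounded stochastic gradients on which 1-bit Adam starts at a global minimizer and, with probability $0.99$, drives the loss to infinity exponentially fast. The constants of the problem do not depend on the learning rate, and polynomial decay of the learning rate does not help. The errors do stay bounded with one worker, with small momentum, without the overwrite, or after a one-line cap on the scaling factor. The counterexample is a worst-case construction, and it leaves the default value $\beta=0.9$ open.
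\end{abstract}

\section{Introduction}

Distributed training of large models is often limited by the network, and sending one bit per coordinate is an effective remedy. It relies on error compensation: a node stores what its compressor dropped and adds it to the next message \citep{seide,stich}. The errors then telescope, and the iterates stay close to an uncompressed sequence as long as the stored errors are bounded.

1-bit Adam \citep{onebit} brought this technique to models that are trained with Adam. After a warmup it freezes Adam's variance and communicates the momentum, which is compressed once by each worker and once more by the server. Its authors give an $O(1/\sqrt{nT})$ rate for $n$ workers and $T$ steps under three assumptions: a Lipschitz gradient, bounded variance, and a bound on the stored errors that is uniform in time. The first two concern the problem. The third concerns the algorithm's own trajectory.

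For error-compensated SGD such a bound follows from bounded gradients by a geometric series. Two features of 1-bit Adam block that argument. First, the sign vector is scaled to have the same norm as the input, so the compressor is not contractive. Second, the workers \emph{replace} their momentum by the server's output. The input of the compressor is thus mostly the previous output of the compressors, and bounded gradients do not bound it. This suggests a basic question:
\begin{center}
\emph{Is the communication loop of 1-bit Adam stable by itself?}
\end{center}
One would expect so, since the loop multiplies the momentum by $\beta<1$ and each compressor repays all of its error. We prove that the answer is no. The learning rate does not enter the loop, so reducing it is no cure.

{\bf (Contributions)}
\begin{itemize}
\item We construct a solution of the communication recursion with zero gradients that grows like $e^{c_0(1-\beta)t}$ or faster (Theorem~\ref{thm:free}). Without compression the momentum would decay like $\beta^t$.
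\item We turn this solution into an optimization problem on which the complete algorithm diverges, starting from its warmup and from zero errors (Theorem~\ref{thm:div}). Hence the bounded-error assumption can neither be derived from the standard assumptions nor be dropped. To our knowledge this is the first divergence result for 1-bit Adam.
\item We show that several workers, large momentum, the overwrite and an uncapped scale are all necessary (Theorem~\ref{thm:safe}). Capping the scale repairs the method for all $n$ and $\beta$ at no cost in communication.
\end{itemize}

\section{Related Work}

\paragraph{Error-compensated compression:}
The mechanism is due to \citet{seide}. \citet{stich} and \citet{karimireddy} bound the stored error for contractive compressors, such as the sign scaled by the mean absolute value. Compression in both directions is analyzed by \citet{doublesqueeze} under a bounded-error assumption, and by \citet{bells} and \citet{huang} for contractive compressors. In these methods the broadcast message does not overwrite the quantity that the workers compress next.

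\paragraph{Compressed momentum that is fed back:}
The loop appears in APMSqueeze \citep{apm} and in 1-bit Adam, and both analyses assume bounded errors. 0/1 Adam \citep{zeroone} assumes an absolute error bound for its main algorithm, and handles contractive compressors for a variant that compresses gradients. The closest positive result is due to \citet{moayedikia}. For a single buffer and a compressor that projects onto a cone, that work shows that feedback \emph{improves} the error bound, because the previous output is a competitor in the next projection. The norm-preserving sign is not a projection, and our instability needs several buffers.

\paragraph{Counterexamples:}
\citet{reddi} show that Adam can fail because its variance keeps changing. Here the variance is frozen. Biased compression can fail \citep{karimireddy}, even exponentially \citep{beznosikov}, and in those examples error compensation is the cure. The closest negative result is due to \citet{smirnova}. For every step size and momentum they build a smooth objective on which error feedback, applied to the output of Muon, increases the loss linearly in time. We order the step size and the objective in the same way. Their failure comes from tracking a non-Lipschitz function of the gradient. In our setting the underlying optimizer is linear, the errors telescope exactly, and the growth is exponential.

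\section{Motivation and Insights}

\subsection{The compression stage is a closed loop}
For $v\in\mathbb R^d$ let $\rms(v)=\|v\|_2/\sqrt d$. \citet[Section 4.3]{onebit} scale the sign vector so that compression preserves magnitude:\footnote{We read ``magnitude'' as the Euclidean norm, which to our knowledge is also what the DeepSpeed implementation computes. The scale $\|v\|_1/d$, used in the text of \citet{zeroone}, behaves differently; see Section~\ref{sec:edge}.}
\[
\C[v]=\rms(v)\,\sign(v).
\]
With worker errors $e^i_t$, server error $\delta_t$ and stochastic gradients $g^i_t$, one round of communication is
\begin{equation}\label{eq:loop}
\begin{aligned}
w^i_t&=\beta m_{t-1}+(1-\beta)g^i_t+e^i_{t-1}, & e^i_t&=w^i_t-\C[w^i_t],\\
q_t&=\delta_{t-1}+\tfrac1n\textstyle\sum_i\C[w^i_t], & m_t&=\C[q_t],\qquad \delta_t=q_t-m_t .
\end{aligned}
\end{equation}

\subsection{The norm-preserving scale is close to the edge}\label{sec:edge}
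Let the gradients be zero, and put $y_t=\delta_{t-1}+\frac1n\sum_iw^i_t$. Then $y_{t+1}=y_t-(1-\beta)m_t$. Expanding squares shows that, for any compressor, the energy $V_t=\frac{1-\beta}{n}\sum_i\|w^i_t\|^2+\beta\|y_t\|^2$ satisfies
\begin{equation}\label{eq:energy}
\frac{V_{t+1}-V_t}{1-\beta}=\frac1n\sum_i\big(\|e^i_t\|^2-\|w^i_t\|^2\big)+\beta\big(\|\delta_t\|^2-\|q_t\|^2\big).
\end{equation}
So a contractive compressor cannot make the loop grow. The compressor $\C$ adds energy exactly when its input is sparse, in the sense that $\mean|v|<\rms(v)/2$.

Four coordinates already come close to breaking even. Let $r=\sqrt\beta$, and give all workers the same vector $w$, where
\[
w=(r+\beta,\,0,\,r-\beta,\,0),\qquad q=(0,\,1-r,\,1+r,\,0).
\]
Count zeros as negative and multiply the scale of $\C$ by $\sqrt{2/(1+\beta)}$. The two scales become $r$ and $1$, and one round swaps coordinates $1\leftrightarrow2$ and $3\leftrightarrow4$. At $\beta=0.9$, a scale that is too large by $2.6\%$ therefore sustains oscillations of any amplitude forever.

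\subsection{Many workers can cross the edge}
The following is a heuristic outline of the construction. Suppose that $\beta\approx1$ and that all scales are $1$. A worker entry equal to $0$ stays at $0$ or jumps to $\pm2$, depending on how its tie is broken. A vector with such entries and with $\rms=1$ has mean absolute value $1/2$, so it contributes nothing to \eqref{eq:energy}.

To gain energy, the workers create entries of size $2R$ while the scale is $R>1$, and hold them after the scale has dropped to $1$. Different workers place these entries in different coordinates, so the server sees only a moderate average. The energy gained accumulates in the server's error on the remaining coordinates.

The difficulty is to repeat this at a larger scale. Entries created at the old scale no longer return to $0$, so their ties are lost. We restore the ties for one small team of workers at a time, while the other teams keep the loop running.

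\section{1-bit Adam and Its Free Runs}

\paragraph{Problem setting}
We minimize $f(x)=\frac1n\sum_{i=1}^nf_i(x)$ over $\mathbb R^d$, where $f_i(x)=\E_{\zeta\sim\mathcal D_i}F(x;\zeta)$. Samples are independent across workers and steps.

\paragraph{Notations and definitions}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm, and a bar denotes the average over workers.
\item A \emph{sign vector} is an element of $\{\pm1\}^d$. We allow $\sign(0)$ to be either sign. On the divergent trajectory of Theorem~\ref{thm:div} no compressor meets a zero entry.
\item For a learning rate schedule $(\gamma_t)$ we write $\Gamma_t=\min_{u\le t}\gamma_u$.
\end{itemize}

\begin{algorithm}[h]
\caption{1-bit Adam \citep{onebit}}\label{alg}
\begin{algorithmic}[1]
\STATE From $x_0$, run uncompressed Adam with momentum parameter $\beta$ for $T_w\ge1$ steps. Keep its momentum, freeze its variance $v$, and set all errors to zero.
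\FOR{$t=T_w,T_w+1,\dots$}
\STATE Worker $i$ draws $\zeta^i_t\sim\mathcal D_i$ and computes $g^i_t=\nabla F(x_t;\zeta^i_t)$.
\STATE Compute $m_t$ by \eqref{eq:loop} and set $x_{t+1}=x_t-\gamma_tm_t/\sqrt v$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A \emph{free run} is a solution of \eqref{eq:loop} with zero gradients in which the workers break ties at will. Formally, it consists of vectors $w^i_t\ne0$ and $q_t$ and sign vectors $\sigma^i_t,\tau_t$, for $t\ge0$, such that $\sigma^i_tw^i_t\ge0$ and $\tau_tq_t>0$ in every coordinate, and
\begin{equation}\label{eq:free}
w^i_{t+1}=w^i_t-r^i_t\sigma^i_t+\beta s_t\tau_t,\qquad
q_{t+1}=q_t-s_t\tau_t+\frac1n\sum_ir^i_{t+1}\sigma^i_{t+1},
\end{equation}
where $r^i_t=\rms(w^i_t)$ and $s_t=\rms(q_t)$.

\section{Theoretical Analysis}

We first state the result on the loop, then its consequence for optimization, and then the cases that are safe. All proofs are in the Supplementary.

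\begin{theorem}\label{thm:free}
There are absolute constants $n_0,P\in\mathbb N$, $\beta_0<1$ and $c_0>0$ with the following property. For every $n\ge n_0$ and every rational $\beta\in(\beta_0,1)$, there are a dimension $d$, a number $\lambda\ge e^{c_0(1-\beta)P}$, and a free run in which each coordinate of $(w^1_t,\dots,w^n_t,q_t)$ is multiplied by $\lambda$ or $-\lambda$ every $P$ steps.
\end{theorem}

Our counterexample belongs to the following class of problems.

\begin{assumption}\label{ass}
For a constant $K$:
\begin{enumerate}
\item \textbf{Smooth local losses:} every $\nabla f_i$ is $K$-Lipschitz.
\item \textbf{Bounded stochastic gradients:} $\|\nabla F(x;\zeta)\|\le K$ for all $x$ and $\zeta$.
\item \textbf{Optimal start:} $f_i\ge0$ and $f_i(x_0)=0$ for every $i$.
\end{enumerate}
\end{assumption}
These conditions imply the smoothness and variance assumptions of \citet{onebit}.

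\begin{theorem}\label{thm:div}
Let $n$ and $\beta$ be as in Theorem~\ref{thm:free}, and fix the hyperparameters of the warmup. There are $d$, $K$ and $\rho\ge e^{c_0(1-\beta)}$ such that the following holds. For every schedule $\gamma_t>0$ there is a problem on $\mathbb R^d$ satisfying Assumption~\ref{ass} on which, with probability at least $0.99$, Algorithm~\ref{alg} has
\[
\|\delta_t\|\ge\rho^t/K\qquad\text{for all }t\ge K,
\]
and
\[
\|\nabla f(x_t)\|\ge1/K,\qquad f(x_t)\ge\Gamma_t\rho^t/K\qquad\text{for all }t\ge K\text{ with }\Gamma_{t+1}\rho^t\ge1 .
\]
\end{theorem}

Since $d$ and $K$ are fixed before the schedule, tuning the schedule to the horizon does not help.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:div}, choose for each horizon $T$ any schedule with $\Gamma_T\ge e^{-o(T)}$. Then
\[
\liminf_{T\to\infty}\ \sup\ \frac1T\sum_{t<T}\E\|\nabla f(x_t)\|^2\ \ge\ \frac{0.99}{K^2},
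\]
where the supremum is over the problems on $\mathbb R^d$ that satisfy Assumption~\ref{ass}.
\end{corollary}

Thus no convergence guarantee for Algorithm~\ref{alg} can hold for all $n$ and $\beta$ under the standard assumptions alone. The same is true of the chunked all-to-all implementation: put a copy of the construction in each chunk, so that the chunk scales equal the global scale.

The next result shows which parts of the algorithm are responsible.

\begin{theorem}\label{thm:safe}
Suppose that $\|g^i_t\|_\infty\le G$ at all steps, including the warmup. In each of the following cases, $\|e^i_t\|_\infty$ averaged over $i$, and $\|\delta_t\|_\infty$, are $O(\sqrt d\,G)$ for all $t$, with an absolute constant.
\begin{enumerate}
\item[(a)] $n=1$.
\item[(b)] $\beta\le1/20$.
\item[(c)] In \eqref{eq:loop}, each worker uses its own uncompressed momentum in place of $m_{t-1}$.
\item[(d)] All nodes use the capped compressor $\min\{\rms(v),G\}\sign(v)$.
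\end{enumerate}
In case (d) every error is at most $\sqrt d\,G$ in the sup norm.
\end{theorem}

In these cases the bounded-error assumption of \citet{onebit} holds automatically. The cap in (d) only acts on scales that an uncompressed momentum could never have.

\section{Conclusions}
Exact error cancellation and a momentum parameter below one do not make the communication loop of 1-bit Adam stable. With many workers and large momentum the loop can diverge at every learning rate, and capping the scale removes the problem.

The result has clear limits. Our $n_0$ is very large and our $\beta_0$ is very close to one, both far outside the practical range. The dimension depends on $n$ and $\beta$. The objective is non-convex and is tailored to one trajectory, so we make no claim about typical training runs. The smallest momentum at which bounded gradients can produce unbounded errors lies between $1/20$ and $\beta_0$, and we do not know on which side of $0.9$ it falls.

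\newpage
\appendix
\begin{center}{\LARGE Supplementary}\end{center}

\section{Proof to Theorem~\ref{thm:free}}

The coordinates in \eqref{eq:free} interact only through the scales. We therefore prescribe the scales, build trajectories of a single coordinate, and mix these trajectories so that the prescribed scales are the true ones.

\subsection{Constants, scales and tracks}
Let $\epsilon$ be the reciprocal of a sufficiently large odd integer. Every $O(\cdot)$ in this section has an absolute constant. Put
\[
k=\epsilon^{-2}=2M+1,\quad N=k^2M,\quad n_0=kN,\quad Q=18N+3,\quad L=Q\epsilon^{-5},\quad P=L+Q .
\]
Let $\alpha=(1-\beta)/\beta$, and choose $\beta_0$ so that $\alpha P\le\epsilon^3$ for $\beta>\beta_0$. Put
\[
\lambda=1+\epsilon^2\alpha L,\qquad R=1+\epsilon,\qquad R'=1+\tfrac23\epsilon,\qquad b=\lambda R .
\]
These numbers are rational. Also $\lambda\le1+\epsilon^5$ and $\log\lambda\ge\epsilon^2(1-\beta)P/4$, so we may take $c_0=\epsilon^2/4$.

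Divide the workers into $N$ \emph{teams} whose sizes differ by at most one, and the teams into $k$ consecutive \emph{blocks} of $kM$ teams. The workers of a team will behave identically, so in this section superscripts index teams. A bar is still the average over workers. For bounded quantities it is within $O(N/n)=O(\epsilon^2)$ of the plain average over teams.

We prescribe the server's scale $s_t=b_t/\beta=(1+\alpha)b_t$ by
\[
b_0=R,\qquad b_1=\dots=b_{L+1}=1,\qquad b_{L+2}=R',\qquad b_{L+3}=\dots=b_{P-1}=b .
\]
The last $18N$ steps form $N$ \emph{turns}, one for each team in order. A turn has four \emph{rounds} of four steps, followed by two closing steps. We prescribe $r^i_t=b_t$, with one exception: in the second and third steps of round $l$ of its own turn, team $i$ has $r^i_t=b+u_l/2$. Here
\[
u_1=u_2=2b-2R,\qquad u_3=2b-2,\qquad u_4=2b-2R'
\]
are positive and $O(\epsilon)$.

A \emph{track} consists of real numbers $(w^i_t,y_t)_{0\le t\le P}$ and signs $(\sigma^i_t,\tau_t)_{0\le t<P}$ such that
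\begin{gather}
w^i_{t+1}=w^i_t-r^i_t\sigma^i_t+b_t\tau_t,\qquad \sigma^i_tw^i_t\ge0,\label{eq:t1}\\
y_{t+1}=y_t-\alpha b_t\tau_t,\qquad (w_P,y_P)=\pm\lambda\,(w_0,y_0),\label{eq:t2}\\
a_t:=b_t+\tau_ty_t-\bar z_t>0,\qquad\text{where } z^i_t:=\tau_tw^i_{t+1}.\label{eq:t3}
\end{gather}
We call $z^i_t$ the \emph{load} of team $i$ after step $t$. If we set $q_t=\tau_ta_t$, then
\begin{equation}\label{eq:q}
q_t=y_t-\bar w_t+\overline{r_t\sigma_t},\qquad q_t-s_t\tau_t=y_{t+1}-\bar w_{t+1}.
\end{equation}
So a track solves one coordinate of \eqref{eq:free} with the prescribed scales.

Say that step $t$ \emph{keeps} the sign if $\tau_t=\tau_{t-1}$, and \emph{flips} it otherwise. With $r^i_t=b_t+\eta$ and $\eta\ge0$, condition \eqref{eq:t1} gives the following new loads.
\begin{equation}\label{eq:rules}
\begin{array}{ccc}
\toprule
\text{old load} & \text{keep} & \text{flip}\\
\midrule
z>0 & z-\eta & 2b_t+\eta-z\\
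0 & \multicolumn{2}{c}{-\eta\ \text{ or }\ 2b_t+\eta,\ \text{ by the choice of }\sigma^i_t}\\
-\eta<0 & 2b_t & 0\\
\bottomrule
\end{array}
\end{equation}

\subsection{Three lemmas}
The first lemma provides labels that are pairwise independent and yet evenly spread in every outcome.

\begin{lemma}\label{lem:labels}
There are pairwise independent random variables $U_1,\dots,U_N$, uniform on $[0,1]$, such that in every outcome, for every block and every interval $I\subseteq[0,1]$, the fraction of the block's labels in $I$ is within $3\epsilon^2$ of $|I|$.
\end{lemma}
\begin{proof}
We treat the blocks independently. Take a list of $kM$ symbols from $\{1,\dots,k\}$ in which one symbol occurs $2M$ times, one does not occur, and the others occur $M$ times. Shuffle the list and rename the symbols by independent uniform permutations. Two given positions agree with probability
\[
\frac{2M(2M-1)+(k-2)M(M-1)}{kM(kM-1)}=\frac{M(2M-1)(M+1)}{kM(2M-1)(M+1)}=\frac1k .
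\]
By symmetry, their pair of symbols is uniform on $\{1,\dots,k\}^2$. Replace each occurrence of symbol $j$ by an independent uniform point of $[(j-1)/k,j/k)$. The fraction of labels in any union of these cells is within $1/k$ of its length, and the two ends of $I$ cost at most $2/k$.
\end{proof}

The second lemma is systematic sampling \citep{madow}.

\begin{lemma}\label{lem:signs}
Let $|\mu_t|\le1/10$ for $0\le t<P$. There are random signs $\tau_t$ with $\E\tau_t=\mu_t$ such that $|\sum_{t\in I}(\tau_t-\mu_t)|<2$ for every interval $I$ of steps. Each step keeps the sign with probability at most $1/10$, and no two consecutive steps keep it.
\end{lemma}
\begin{proof}
Let $W$ be uniform on $[0,1)$, let $\Theta_t=W+\sum_{u\le t}(1+\mu_u)/2$, and set $\tau_t=2(\lfloor\Theta_t\rfloor-\lfloor\Theta_{t-1}\rfloor)-1$. The mean is $\mu_t$, and the bound on sums follows by telescoping. That bound excludes three equal signs in a row. It also shows that $\tau_{t-1}+\tau_t$ takes at most one of the values $\pm2$. It therefore does so with probability $|\mu_{t-1}+\mu_t|/2$.
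\end{proof}

The third lemma is the core of the proof. It matches the workers' scales exactly, and misses the server's scales in any prescribed directions.

\begin{lemma}\label{lem:main}
For every $\chi\in\{\pm1\}^P$ there is a probability law $\mathbb P_\chi$ on finitely many rational tracks such that, for all $i$ and $0\le t<P$,
\[
\E(w^i_t)^2=(r^i_t)^2\qquad\text{and}\qquad\chi_t\big(\E a_t^2-s_t^2\big)>0 .
\]
\end{lemma}

\begin{proof}
Draw a class $\sA$, $\sB$ or $\sC$ with probabilities
\[
p_\sA=\tfrac12-\tfrac25\epsilon,\qquad p_\sB=\tfrac34\epsilon,\qquad p_\sC=\tfrac12-\tfrac7{20}\epsilon .
\]
We call $\sA$ and $\sB$ the \emph{storage} classes. Draw labels $U_i$ from Lemma~\ref{lem:labels}. In class $\sC$ the signs $\tau_t$ come from Lemma~\ref{lem:signs}, with means $\mu_t$ to be chosen in Step 4. The class, the labels, these signs and all coins used below are independent. In class $\sC$ we put $w_0=0$, and all loads stay $0$ unless stated otherwise.

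\paragraph{Step 1: load profiles.}
A profile is a function of the class and of one label $U$, and it vanishes in class $\sC$. Define
\[
\ell_1=2R\,\one\{\sA,\,U<\kappa_1\},\quad
\ell_2=\ell_1+2\,\one\{\sB,\,U<\kappa_2\},\quad
\ell_3=\ell_2+2R'\,\one\{\sA,\,\kappa_1\le U<\kappa_1+\kappa_3\},
\]
where
\[
\kappa_1=\frac1{4R^2p_\sA},\qquad\kappa_2=\frac{R'^2-1}{4p_\sB},\qquad\kappa_3=\frac{b^2-R'^2}{4R'^2p_\sA}.
\]
Then $\E\ell_1^2=1$, $\E\ell_2^2=R'^2$ and $\E\ell_3^2=b^2$. Expanding,
\[
\kappa_1=\tfrac12-\tfrac35\epsilon+O(\epsilon^2),\qquad\kappa_2=\tfrac49+O(\epsilon),\qquad\kappa_3=\tfrac13\epsilon+O(\epsilon^2).
\]
So $\ell_3$ is supported in $\{U<1/2\}$, and $b<\ell_3<2b$ on its support. Write $\langle\cdot\rangle$ for the integral over $U$ within a storage class. Define
\[
\ell_3^-=(2b-\ell_3)\one\{\ell_3>0\}+2b\,\one\{U>1-\kappa'\},\quad
\ell_4=2b\,\one\{U>1-\kappa\},\quad
\ell_4^-=2b\,\one\{U<\kappa\},
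\]
where $\kappa$ and $\kappa'$ are chosen in each storage class so that
\begin{equation}\label{eq:equal}
\langle(\ell_3^-)^2\rangle=\langle\ell_4^2\rangle=\langle(\ell_4^-)^2\rangle=\langle\ell_3^2\rangle .
\end{equation}
The bounds on $\ell_3$ give $0\le\kappa'\le\kappa<1/2$. Hence at every $U$, each of the pairs $(\ell_3,\ell_3^-)$ and $(\ell_4,\ell_4^-)$ either equals $(0,0)$ or has sum $2b$.

Let $\Delta=\langle(2b-\ell_3)\one\{\ell_3>0\}\rangle$. This is $O(\epsilon^2)$ in class $\sA$ and $O(\epsilon)$ in class $\sB$. Each of the four profiles in \eqref{eq:equal} has mean $\langle\ell_3^2\rangle/(2b)+O(\Delta)$. The means are therefore as follows.
\begin{equation}\label{eq:means}
\begin{array}{lccc}
\toprule
 & \ell_1 & \ell_2 & \ell_3,\ \ell_3^-,\ \ell_4,\ \ell_4^-\\
\midrule
\text{class }\sA,\text{ up to }O(\epsilon^2) & 1-\epsilon/5 & 1-\epsilon/5 & 1+7\epsilon/15\\
\text{class }\sB,\text{ up to }O(\epsilon) & 0 & 8/9 & 8/9\\
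\bottomrule
\end{array}
\end{equation}

\paragraph{Step 2: lowering, holding and raising the scale.}
In storage put $w^i_0=-\ell_4(U_i)/\lambda$, so that $\E(w^i_0)^2=R^2$. We view this as a load in $\{0,2R\}$ under the sign $\tau_{-1}=-1$. Put $\tau_t=+1$ for $0\le t\le L+2$, and take the loads
\[
z^i_0=\dots=z^i_L=\ell_1(U_i),\qquad z^i_{L+1}=\ell_2(U_i),\qquad z^i_{L+2}=\ell_3(U_i).
\]
These obey \eqref{eq:rules} with $\eta=0$. Indeed, the flip at step $0$ clears the old loads, which lie in $\{U>1/2\}$. Every new load equals $2b_t$ and is created from a zero. The mean square after each step $t$ is $(r^i_{t+1})^2$, as required.

\paragraph{Step 3: the turn of team $i$.}
The turn will start and end with storage sign $+1$. It takes the load of team $i$ from $\ell_3(U_i)$ to $\ell_4(U_i)$. During the turn, the storage signs will depend only on the class, on $U_i$ and on fresh coins.

\emph{The other teams.} In storage, a team $j>i$ has load $\ell_3(U_j)$ when $\tau_t=+1$ and $\ell_3^-(U_j)$ when $\tau_t=-1$. A team $j<i$ uses $\ell_4$ and $\ell_4^-$ in the same way. Each pair is $(0,0)$ or has sum $2b$, so this obeys \eqref{eq:rules} for any sequence of signs. By pairwise independence, $U_j$ is uniform given the class and $\tau_t$. By \eqref{eq:equal}, the mean square load of team $j$ is exactly $b^2$ after every step.

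\emph{The active team.} Partition the event $\{\ell_3(U_i)>0\}$ into
\begin{gather*}
E_1=\{\sA,\,U_i<\kappa_1/2\},\qquad E_2=\{\sA,\,\kappa_1/2\le U_i<\kappa_1\},\\
E_3=\{\sB,\,U_i<\kappa_2\},\qquad E_4=\{\sA,\,\kappa_1\le U_i<\kappa_1+\kappa_3\}.
\end{gather*}
Each has probability at most $1/8$, and their union has probability $1/4+O(\epsilon)$. Assign the \emph{defect} $u=u_l$ on $E_l$ and $u=0$ elsewhere. Call the load \emph{low} if it equals $u$, and \emph{high} if it equals $2b-u$. At the start of the turn it is low or high. By \eqref{eq:rules}, a step with $\eta=0$ can make a low or high storage load low or high as we please. We use the choice of $\tau_t$ if the load is positive, and the tie if it is zero.

Round $l$ removes the defect on $E_l$. Let $\eta=u_l/2$. The four steps have scales $b,\ b+\eta,\ b+\eta,\ b$, so the mean square loads after them must be $(b+\eta)^2,\ (b+\eta)^2,\ b^2,\ b^2$. In each step we reach the target by tuning the bias of one coin.
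\begin{enumerate}
\item Make the load low on $E_l$. On the rest of storage, make it high with probability $\pi$ and low otherwise. This part has probability between $3/8$ and $1/2+O(\epsilon)$. So the target is met by some $\pi\in[1/2-O(\epsilon),\,2/3+O(\epsilon)]$.

\item Keep the sign on $E_l$, where the load becomes $u_l-\eta=\eta$. Flip it on the rest of storage. In all three classes, send a zero load to $2b+\eta$ with probability $\pi'$, and to $-\eta$ otherwise. If $\pi'=0$, the only loads that are not $O(\epsilon)$ come from low loads with a positive defect outside $E_l$. These have probability at most $(1-\pi)/4+O(\epsilon)$, so the mean square is at most $1/2+O(\epsilon)$. If $\pi'=1$, it is at least $4p_\sC=2-O(\epsilon)$. So some $\pi'$ meets the target.

\item Reset the defect on $E_l$ to $0$. Every load is now either $-\eta$, with defect $0$, or $z+\eta$ with $z$ low or high. By \eqref{eq:rules}, the two choices of $\tau_t$ give the low load and the high load, in some order. In class $\sC$ the load becomes $2b$ if the sign is kept and $0$ if it flips. By Lemma~\ref{lem:signs}, class $\sC$ contributes at most $1/5+O(\epsilon)$ to the mean square. In storage we pick the level by a coin, which can contribute any amount between $O(\epsilon)$ and $2-O(\epsilon)$. So the target can be met.

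\item In class $\sC$, a load $2b$ means that the last step kept the sign. The present step then flips it, and the load returns to $0$. Zero loads in class $\sC$ stay zero. In storage, pick the level by a coin to meet the target.
\end{enumerate}

After four rounds all loads of team $i$ lie in $\{0,2b\}$. So the event $H$ that the load is $2b$ has probability exactly $1/4$, and it lies in storage. Since $p_\sA+p_\sB>1/2$, a coin selects a storage event $H'$ of probability $1/4$ that is disjoint from $H$.

In the first closing step, flip the sign on $H$, which clears its load. On $H'$ create the load $2b$, with sign $+1$ if $\ell_4(U_i)=2b$ and sign $-1$ otherwise. Elsewhere in storage keep the sign and the zero load. In the second closing step, use the sign $+1$ throughout storage. The load becomes $\ell_4(U_i)$ on $H'$ by \eqref{eq:rules}, and elsewhere by the choice of the tie. After both steps the mean square is $b^2$.

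At the end of the last turn, $w_P=-\lambda w_0$ in storage and $w_P=w_0=0$ in class $\sC$. We have shown \eqref{eq:t1} and $\E(w^i_t)^2=(r^i_t)^2$ for any choice of the means $\mu_t$.

\paragraph{Step 4: the means $\mu_t$ and the variable $y_t$.}
For $1\le t\le L$, the number $h=\E[(1-\bar z_t)^2\,\one\{\text{storage}\}]$ depends neither on $t$ nor on the means. By \eqref{eq:means} and Lemma~\ref{lem:labels}, $h=p_\sB+O(\epsilon^2)$. Let $\hat\chi=\frac1L\sum_{t=1}^L\chi_t$, and define $Y>0$ by
\begin{equation}\label{eq:Y}
h+p_\sC\big(1+(1-2\epsilon^2)Y^2\big)=1+\epsilon^2\hat\chi .
\end{equation}
Then $Y^2=p_\sA/p_\sC+O(\epsilon^2)$, so
\[
Y=1-\epsilon/20+O(\epsilon^2).
\]
Choose
\[
\mu_t=-\epsilon^2Y+\frac{\epsilon^2(\chi_t-\hat\chi)}{2p_\sC Y}\quad(1\le t\le L),\qquad\mu_t=\frac{\chi_t}{10}\quad\text{otherwise}.
\]
Define $y_0$ by \eqref{eq:t2}, with the multiplier $-\lambda$ in storage and $+\lambda$ in class $\sC$. In all classes $|y_t-y_0|\le2\alpha P=O(\epsilon^3)$. In storage $y_0=\alpha\sum_tb_t\tau_t/(1+\lambda)$. In class $\sC$, Lemma~\ref{lem:signs} gives
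\[
y_0=-\frac{\sum_tb_t\tau_t}{\epsilon^2L}=\frac{\epsilon^2YL+O(Q)}{\epsilon^2L}.
\]
Hence, in every outcome and at every step,
\begin{equation}\label{eq:y}
y_t=O(\epsilon^3)\ \text{ in storage},\qquad y_t=Y+O(\epsilon^3)\ \text{ in class }\sC .
\end{equation}

\paragraph{Step 5: the server's signs are consistent.}
We verify \eqref{eq:t3}. All loads have absolute value at most $3$. In class $\sC$ only the active team can have a nonzero load, so
\[
a_t=b_t+\tau_tY+O(\epsilon^2)\ge\epsilon/20-O(\epsilon^2)>0 .
\]
In storage, each block without the active team uses a single profile. By Lemma~\ref{lem:labels}, its average load is the mean of that profile up to $O(\epsilon^2)$. The remaining block has weight $O(\epsilon^2)$. So \eqref{eq:means} and \eqref{eq:y} give the following values.
\begin{itemize}
\item In class $\sA$, up to $O(\epsilon^2)$, we have $a_0=6\epsilon/5$, then $a_t=\epsilon/5$ for $1\le t\le L+2$, and $a_t=8\epsilon/15$ afterwards.
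\item In class $\sB$, up to $O(\epsilon)$, we have $a_t=1$ for $t\le L$ and $a_t=1/9$ afterwards.
\end{itemize}
All of these are positive, so every outcome is a track. It is determined by its class, its signs and $w_0\in\{0,-2R\}^N$. Thus only finitely many tracks occur, and they are rational.

\paragraph{Step 6: the server's scales.}
For $1\le t\le L$ we have $\bar z_t=0$ in class $\sC$. By \eqref{eq:y} and \eqref{eq:Y},
\[
\E a_t^2=h+p_\sC(1+Y^2+2Y\mu_t)+O(\epsilon^3)=1+\epsilon^2\chi_t+O(\epsilon^3),
\]
while $s_t^2=1+O(\epsilon^3)$. At the other steps storage contributes $O(\epsilon)$, so
\[
\E a_t^2=p_\sC(2+2\mu_t)+O(\epsilon)=1+\chi_t/10+O(\epsilon),
\]
while $s_t^2=1+O(\epsilon)$. In both cases $\E a_t^2-s_t^2$ has the sign of $\chi_t$.
\end{proof}

\subsection{Mixing the tracks}
\begin{proof}[Proof to Theorem~\ref{thm:free}]
The $2^P$ vectors $(\E_\chi a_t^2-s_t^2)_{t<P}$ meet every open orthant. So they lie in no closed half-space bounded by a hyperplane through the origin, and the origin is interior to their convex hull. Hence some mixture of the laws $\mathbb P_\chi$, with all weights positive, satisfies
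\[
\E(w^i_t)^2=(r^i_t)^2,\qquad\E a_t^2=s_t^2\qquad\text{for all }i\text{ and }t<P .
\]
Together with total mass one, these are linear equations with rational coefficients in the probabilities of the finitely many tracks in the support. Rational points are dense in their solution set. So there is a rational solution with the same support.

Let $d$ be a common denominator, and assign to each track its share of the $d$ coordinates. Then $\rms(w^i_t)=r^i_t$ and $\rms(q_t)=s_t$. Continue each coordinate for all time by multiplying its values by its factor $\pm\lambda$, and its signs by $\pm1$, every $P$ steps. All scales are then multiplied by $\lambda$. By \eqref{eq:t1}--\eqref{eq:q} the result is a free run.
\end{proof}

We record three more properties of this free run.
\begin{enumerate}
\item[(F1)] $\|q_t-s_t\tau_t\|\ge\frac12\lambda^{\lfloor t/P\rfloor}$, and $r^i_t,s_t\ge\lambda^{\lfloor t/P\rfloor}$.
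\item[(F2)] There is a coordinate $j$ such that, at every step, at least $99\%$ of the workers have $w^i_{t,j}=0$ and $\sigma^i_{t,j}=\tau_{t,j}$, and all workers have $|w^i_{t,j}|\le3r^i_t$.
\item[(F3)] There is a linear functional $\Lambda$ with $\Lambda(\tau_t)\ge1$ for all $t$.
\end{enumerate}
The bounds on the scales hold by construction. Any coordinate of class $\sC$ gives (F2), and by \eqref{eq:q} and \eqref{eq:y} it also gives the first part of (F1).

For (F3), let $\chi$ equal $-1$ on $1\le t\le L$ and $+1$ elsewhere. Since $Y$ increases with $\hat\chi$, every $\mu_t$ is strictly larger under $\mathbb P_\chi$ than under $\mathbb P_{-\chi}$. For each track $\omega$ of class $\sC$, pick a coordinate $j(\omega)$ that carries it. The functional $x\mapsto\sum_\omega(\mathbb P_\chi(\omega)-\mathbb P_{-\chi}(\omega))\,x_{j(\omega)}$ is positive on $\tau_0,\dots,\tau_{P-1}$. The signs in class $\sC$ have period $P$, so a multiple of this functional satisfies (F3).

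\section{Proof to Theorem~\ref{thm:div} and Corollary~\ref{cor}}

Repeat every coordinate of the free run five times, which gives another free run with (F1)--(F3). Let $\mathcal S\subset\mathbb R^d$ be the subspace of vectors that are constant on each group of five copies. Let coordinates $1$ and $2$ be copies of each other, and call a sign vector $\tau$ \emph{marked} if its first two entries are $+1,-1$. The next lemma lets us load any error in $\mathcal S$ into the server.

\begin{lemma}\label{lem:reach}
For every $\delta\in\mathcal S$ there are a marked $\tau$ and a number $s>\|\delta\|_\infty$ such that $\C[\delta+s\tau]=s\tau$.
\end{lemma}
\begin{proof}
The case $\delta=0$ is clear. Otherwise let $B=\|\delta\|_\infty$, so that $\|\delta\|^2\ge5B^2$. For marked $\tau$, the first two coordinates cancel in $S=-\langle\delta,\tau\rangle$. Choose the other signs to maximize $S$, and then reverse them one at a time. Then $S$ passes from a positive value to a negative one in steps of at most $2B$, so at some point $0<S\le2B$. Put $s=\|\delta\|^2/(2S)\ge5B/4$. Then $\delta+s\tau$ has sign $\tau$, and $\|\delta+s\tau\|^2=ds^2$.
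\end{proof}

\begin{proof}[Proof to Theorem~\ref{thm:div}]
Let $\rho=\lambda^{1/P}\le2$. Below, $c>0$ and $O(\cdot)$ denote constants that do not depend on $t$ or on the schedule. We first prescribe the gradients, and then build a problem that produces them.

\paragraph{Entering the free run.}
During the warmup, let every gradient be one fixed marked sign vector. Adam then moves in the opposite direction, and the frozen variance is a positive constant vector.

In the compression stage, the choice of $g^i_t$ can give $w^i_t$ any value. The free run needs the initial server error $\delta^*=q_0-\frac1n\sum_ir^i_0\sigma^i_0\in\mathcal S$. The sign vectors in $\mathcal S$ span $\mathcal S$, so $\delta^*=p_1+\dots+p_J$, where each $p_l$ is a nonzero multiple of such a vector. In the $l$-th compressed step, take $(s,\tau)$ from Lemma~\ref{lem:reach} for $p_1+\dots+p_l$. Give worker $1$ the vector $np_l$, and give every other worker $\frac n{n-1}s\tau$. These vectors are fixed by $\C$, and their average is $p_l+s\tau$. By induction the server outputs $s\tau$ and is left with the error $p_1+\dots+p_l$.

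\paragraph{Breaking the ties.}
Reindex the free run so that it starts at step $t_1=T_w+J$. From now on $w^i_t$ denotes its worker vectors. For $t\ge t_1$ put
\[
\nu_t=(2+(-1)^t)\min\{1,\Gamma_{t+1}\rho^{t+1}\},\quad
\theta^i_t=\frac{r^i_t}{\rms(w^i_t+\nu_t\sigma^i_t)},\quad
\xi^i_t=\theta^i_t(w^i_t+\nu_t\sigma^i_t)-w^i_t .
\]
The vector $w^i_t+\xi^i_t$ has no zero entry, and $\C[w^i_t+\xi^i_t]=r^i_t\sigma^i_t$. Also $0\le1-\theta^i_t\le\nu_t/r^i_t$, so $\rms(\xi^i_t)\le2\nu_t$. Choose $g^i_{t_1}$ so that worker $i$ compresses $w^i_{t_1}+\xi^i_{t_1}$, and let
\[
g^i_t=\frac{\xi^i_t-\xi^i_{t-1}}{1-\beta}\qquad(t>t_1).
\]
By induction, worker $i$ compresses $w^i_t+\xi^i_t$ at every step $t\ge t_1$, and the server follows the free run exactly. By (F1), $\|\delta_t\|\ge c\rho^t$ at these steps. The gradients satisfy
\begin{equation}\label{eq:g}
\|g^i_t\|=O(1)\ \text{ for all }t,\qquad\|g^i_t\|=O(\Gamma_t\rho^t)\ \text{ for }t>t_1 .
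\end{equation}

Once $t$ exceeds a constant, all $\theta^i_t$ are at least $0.99$. In the coordinate $j$ of (F2), at least $99\%$ of the workers have $\xi^i_{t,j}=\theta^i_t\nu_t\tau_{t,j}$, and the others have $|\xi^i_{t,j}|\le4\nu_t$. Thus $0.9\nu_t\le|\bar\xi_{t,j}|\le1.1\nu_t$. If $\Gamma_{t+1}\rho^t\ge1$, then $\{\nu_{t-1},\nu_t\}=\{1,3\}$, and so
\begin{equation}\label{eq:lower}
\|\bar g_t\|\ge2.7-1.1>1 .
\end{equation}

\paragraph{The iterates are separated.}
The prescribed gradients determine points $x_t$. Every step, including the warmup, has the form $x_{t+1}=x_t-\gamma_tc_t\tau_t$, with a sign vector $\tau_t$ and a scalar $c_t\ge c\rho^t$. The finitely many $\tau_t$ with $t<t_1$ are marked, and the later ones lie in $\mathcal S$. Add to $\Lambda$ a large multiple of the first coordinate minus the second. The new functional is at least $1$ on every $\tau_t$, so it decreases by at least $c\gamma_t\rho^t$ in step $t$. Hence, for a small enough constant $c'>0$, the closed balls with centers $x_t$ and radii $D_t=c'\Gamma_t\rho^t$ are disjoint.

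\paragraph{The objective.}
Fix a smooth function $\psi$ with values in $[0,1]$, equal to $1$ near the origin and supported in the unit ball. Let $\psi_t(x)=\psi((x-x_t)/D_t)$, and define
\[
f_i(x)=\sum_{t>t_1}\psi_t(x)\big(\langle g^i_t,x-x_t\rangle+D_t\|g^i_t\|\big),\qquad
\varphi_i(x)=\sum_{t\le t_1}\psi_t(x)\,\langle g^i_t,x-x_t\rangle .
\]
In either sum, the $t$-th term has gradient $O(\|g^i_t\|)$ and Hessian $O(\|g^i_t\|/D_t)$, and the supports are disjoint. By \eqref{eq:g}, $\nabla f_i$ and $\nabla\varphi_i$ are $O(1)$, and $\nabla f_i$ is $O(1)$-Lipschitz. Every term of $f_i$ is nonnegative, and $f_i(x_0)=0$.

Let $p=1/(100n(t_1+1))$. A sample of worker $i$ is a pair $\zeta=(i,Z)$, where $Z=1$ with probability $1-p$ and $Z=-(1-p)/p$ otherwise. Put $F(x;\zeta)=f_i(x)+Z\varphi_i(x)$. Since $\E Z=0$, the local loss is $f_i$. So Assumption~\ref{ass} holds with a constant that does not depend on the schedule.

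With probability at least $0.99$, all samples up to step $t_1$ have $Z=1$. On this event the algorithm receives the prescribed gradients at every step, because $\varphi_i$ vanishes near $x_t$ for $t>t_1$. For these $t$ we have $\nabla f(x_t)=\bar g_t$ and $f(x_t)\ge D_t\|\bar g_t\|$. Now \eqref{eq:lower} gives the theorem for $K$ large enough.
\end{proof}

\begin{proof}[Proof to Corollary~\ref{cor}]
For $t<T$ we have $\Gamma_{t+1}\ge\Gamma_T\ge e^{-o(T)}$. So all but $o(T)$ of these steps satisfy $t\ge K$ and $\Gamma_{t+1}\rho^t\ge1$. At each such step, the problem of Theorem~\ref{thm:div} has $\E\|\nabla f(x_t)\|^2\ge0.99/K^2$.
\end{proof}

\section{Proof to Theorem~\ref{thm:safe}}

Define the norm $\|v\|_*=\|v\|_\infty+\rms(v)$. It is at most $2\sqrt d\,\rms(v)$, and $\|\C[v]\|_*=2\rms(v)$.

\begin{lemma}\label{lem:norm}
For every $v$, $\ \|v-\C[v]\|_*\le\|v\|_*-\rms(v)/2$.
\end{lemma}
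\begin{proof}
Let $v\ne0$, $r=\rms(v)$, $B=\|v\|_\infty$ and $\omega=\sqrt{2(1-r/B)}$. Then $\|v-\C[v]\|_\infty\le\max\{B-r,r\}$. Since $\mean|v|\ge r^2/B$,
\[
\rms(v-\C[v])^2=2r^2-2r\mean|v|\le\omega^2r^2 .
\]
If $B\ge2r$, the norm falls by at least $(2-\sqrt2)r$. Otherwise it falls by at least $B-\omega r$. As $B/r\ge2-r/B=1+\omega^2/2$, this is at least $(1-\omega+\omega^2/2)r\ge r/2$.
\end{proof}

\begin{proof}[Proof to Theorem~\ref{thm:safe}]
The momentum at the end of the warmup has sup norm at most $G$. So $\|w^i_{T_w}\|_*\le2G$.

(a) Since $\C[\C[w]]=\C[w]$, the server's error stays zero, and
\[
w_{t+1}=\beta w_t+(1-\beta)\big(w_t-\C[w_t]+g_{t+1}\big).
\]
Lemma~\ref{lem:norm} gives $\|w_{t+1}\|_*\le\big(1-\frac{1-\beta}{4\sqrt d}\big)\|w_t\|_*+2(1-\beta)G$. Hence $\|e_t\|_*\le\|w_t\|_*\le8\sqrt d\,G$.

(b), (c) In both cases $w^i_{t+1}=e^i_t+\theta m_t+u^i_t$ with $\|u^i_t\|_\infty\le G$, where $\theta=\beta\le1/20$ in (b) and $\theta=0$ in (c). Let $r^i_t=\rms(w^i_t)$, $s_t=\rms(q_t)$ and
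\[
\Phi_t=\frac1n\sum_i\|w^i_t\|_*+\frac6{25}\|\delta_{t-1}\|_* .
\]
Apply Lemma~\ref{lem:norm} at the workers and at the server:
\[
\Phi_{t+1}\le\Phi_t-\frac{\bar r_t}2+2\theta s_t+2G+\frac6{25}\Big(2\bar r_t-\frac{s_t}2\Big)\le\Phi_t-\frac{\bar r_t+s_t}{50}+2G .
\]
Since $\|\delta_{t-1}\|_*\le\|q_t\|_*+2\bar r_t$, we have $\Phi_t\le3\sqrt d\,(\bar r_t+s_t)$. By induction $\Phi_t\le300\sqrt d\,G$. Together with $\|e^i_t\|_*\le\|w^i_t\|_*$, this gives the claim.

(d) Every message has sup norm at most $G$. So each node compresses a vector $v$ that is its old error plus a vector of sup norm at most $G$. Suppose the old error has sup norm at most $\sqrt d\,G$. If $\rms(v)\ge G$, the new error has sup norm at most $\max\{\|v\|_\infty-G,\,G\}\le\sqrt d\,G$. Otherwise it has sup norm at most $\|v\|_\infty\le\sqrt d\,\rms(v)<\sqrt d\,G$.
\end{proof}

\end{document}
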